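# SAGA under Quadratic Growth on Level Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether SAGA converges linearly in expectation when the objective grows quadratically on each of its level sets, as it does for least squares with a polyhedral regularizer. Qian, Qu and Richtárik (2019) state such a rate for SAGA with arbitrary sampling. We show that it fails on a nonnegative Lasso problem in two variables, however small the stepsize is, and we determine the true rates. With a small fixed stepsize $\alpha$, the worst-case expected error is $k^{-\Theta(\Gamma/\alpha)}$, where $\Gamma$ is an explicit parameter of the sampling. Stepsize schedules do not restore linear convergence: their optimal complexity for serial SAGA is $\Theta(\kappa\log\frac1\epsilon\log\log\frac1\epsilon)$, where $\kappa$ is the condition number, and a geometric warm-up attains it. Finally, projecting the table of stored gradients onto a computable ellipsoid gives complexity $O(\kappa\log\frac1\epsilon)$ for every sampling, without knowledge of the growth constant.

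## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d}P(x):=f(x)+\psi(x),\qquad f:=\sum_{i=1}^n f_i, \tag{1}$$
where $f_i$ is convex and $L_i$-smooth with $L_i>0$, and $\psi$ is proper, closed and convex. Weights such as $1/n$ are absorbed into $f_i$. We write $P^*$ for the optimal value, $\mathcal X^*\neq\emptyset$ for the solution set, and $r(x)$ for the distance from $x$ to $\mathcal X^*$.

### 1.1 Linear rates without strong convexity

Many problems of the form (1) are not strongly convex, but satisfy $P(x)-P^*\ge\frac\mu2r(x)^2$ on each level set (Necoara et al., 2019). The constant $\mu$ may tend to zero as the level rises. This is harmless for a descent method, which never leaves its initial level set. SAGA (Defazio et al., 2014) is not a descent method.

### 1.2 What is known for SAGA

Gong and Ye (2014) prove a linear rate for the related method Prox-SVRG, assuming that its iterates are bounded. Poon et al. (2018) prove that SAGA converges almost surely, and obtain local linear rates under further assumptions.

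Qian et al. (2019, Theorem 4.4) state a global linear rate in expectation for SAGA with arbitrary sampling (SAGA-AS). Their proof selects one $\mu$ on the grounds that $P(x^k)$ is almost surely bounded. That bound is random, however, and so is the resulting $\mu$. This raises our question: *how much do the rare excursions of SAGA to high level sets cost, and can the cost be avoided?*

### 1.3 Contributions

| Method | Sampling | Worst-case behaviour of $\mathbb E\,r(x^k)^2$ | Theorems |
|---|---|---|---|
| Fixed stepsize | serial | $k^{-\Theta(1/(\alpha\mathcal L))}$ | 3.1, 3.2 |
| Small fixed stepsize | arbitrary | $k^{-\Theta(\Gamma/\alpha)}$ | 3.3 |
| Best schedule | serial | $\Theta(\kappa\log\frac1\epsilon\log\log\frac1\epsilon)$ iterations | 4.1, 4.2 |
| Clipped table | arbitrary | $O(\kappa\log\frac1\epsilon)$ iterations | 5.1 |

*Table 1. Summary of results. The parameters are defined in Section 2, and their ranges are given with the theorems.*

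**Fixed stepsizes.** We give a counterexample to the theorem quoted above for every sampling other than the full batch. The true rate in expectation is polynomial, although almost every trajectory converges linearly. We find the exponent up to a universal constant.

**Schedules.** Even if the stepsizes are tuned to $\mu$ and to the target accuracy, SAGA loses a factor $\log\log(1/\epsilon)$. It loses no more than that if the stepsizes *increase* geometrically.

**A linearly convergent variant.** One projection, applied to the stored gradients, removes the loss. To our knowledge, this is the first linear rate in expectation for a SAGA method that needs growth only on the initial level set and assumes nothing about the iterates.

### 1.4 Brief review of tail results

Multiplicative noise is known to produce power-law tails in SGD (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021). There, individual steps expand distances. Here the expansion comes from reusing an old gradient many times, so it persists at arbitrarily small stepsizes. Zhu et al. (2026) give high-probability bounds for SAGA on smooth problems, with a stepsize that depends on the confidence level.

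We borrow three techniques: concave transformations of drift inequalities (Douc et al., 2004), exponential Lyapunov functions (Hajek, 1982), and pathwise estimates of the kind used for delayed gradient methods (Aytekin et al., 2016).

## 2. The Algorithms

### 2.1 Samplings

A *proper sampling* is a random set $S\subseteq[n]$ with $p_i:=\mathbb P(i\in S)>0$ for all $i$. It is *serial* if $|S|=1$. Put $p_{\min}:=\min_ip_i$, $L(A):=\sum_{i\in A}L_i$, and
$$\mathcal L:=\max_{C:\,\mathbb P(S=C)>0}\ \sum_{i\in C}\frac{L_i}{p_i},\qquad I(A):=-\log\mathbb P(S\cap A=\emptyset),\qquad\Gamma:=\min_{A\ne\emptyset}\frac{I(A)}{L(A)}.$$
Note that $\mathcal L\ge L([n])$ and $\mathcal L\ge L_i/p_i$. Also, $\Gamma$ is finite unless $S=[n]$ almost surely.

### 2.2 Growth condition

> **Assumption 2.1.** There are $M,\mu>0$ with $M\ge P(x^0)-P^*$ such that
> $$P(x)-P^*\ge\tfrac\mu2r(x)^2\quad\text{whenever}\quad P(x)\le P^*+M.$$
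> Since $\mu$ may always be decreased, we also require $\mu\le p_{\min}\mathcal L$.

We set $\kappa:=\mathcal L/\mu$, $R^2:=2M/\mu$ and $r_k:=r(x^k)$, so that $r_0\le R$. For uniform serial sampling and the largest admissible $\mu$, the number $\kappa$ is the maximum of $n$ and the usual condition number. By Lemma B.1, growth at one level implies growth at every level, with a level-dependent constant.

### 2.3 SAGA-AS and its clipped variant

We use the default bias-correcting weights $1/p_i$ of Qian et al. (2019).

> **Algorithm 1 (SAGA-AS).** Set $J_i^0=\nabla f_i(x^0)$ for all $i$. For $k=0,1,\dots$:
> 1. Draw an independent copy $S_k$ of $S$.
> 2. Set $g^k=\sum_iJ_i^k+\sum_{i\in S_k}(\nabla f_i(x^k)-J_i^k)/p_i$.
> 3. Set $x^{k+1}=\operatorname{prox}_{\alpha_k\psi}(x^k-\alpha_kg^k)$.
> 4. Set $J_i^{k+1}=\nabla f_i(x^k)$ for $i\in S_k$, and $J_i^{k+1}=J_i^k$ otherwise.

> **Algorithm 2 (SAGA-AS with a clipped table).** After step 4, replace every $J_i^{k+1}$ by
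> $$J_i^0+\frac{J_i^{k+1}-J_i^0}{1+\lambda p_i},$$
> where $\lambda\ge0$ is the least value that puts the table in
> $$\mathcal B:=\Big\{J:\ \sum_i\|J_i-J_i^0\|^2/L_i\le2M\Big\}.$$

The extra step is the projection onto $\mathcal B$ for the squared norm $\sum_i\|J_i\|^2/(L_ip_i)$. It keeps $g^k$ unbiased. For nonnegative objectives one may take $M=P(x^0)$.

## 3. Analysis with a Fixed Stepsize

In this section we run Algorithm 1 with $\alpha_k\equiv\alpha$.

### 3.1 Lower bound

For a nonempty set $A\subseteq[n]$, consider
$$\min_{x_1,x_2\ge0}\ \sum_{i\in A}\frac{L_i}4(x_1-x_2)^2+\frac{L(A)}{300}(x_1+x_2),\qquad x^0=(1,0). \tag{2}$$
Here $f_i=0$ for $i\notin A$, and $\psi$ consists of the linear term and the constraint. The unique solution is $0$. Since $P(x)\ge L(A)\|x\|/300$, growth holds at every level.

> **Theorem 3.1.** Suppose $I(A)<\infty$. Let $\alpha\le1/\mathcal L$ if $|A|=1$, and $\alpha\le1/(12|A|\mathcal L)$ otherwise. Define
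> $$\pi_A:=\mathbb P(S_1\cup\dots\cup S_{|A|}\supseteq A\mid S_1\cap A\ne\emptyset),\qquad a:=\frac{I(A)\lceil64/(\alpha L(A))\rceil+\log(1/\pi_A)}{\log3}.$$
> Then on problem (2), with probability at least $(3+3\alpha L(A)k)^{-a}$, all of $x^0,\dots,x^k$ satisfy $x_1+x_2\ge\frac12$. In particular, $\mathbb E\,r_k^2=\Omega(k^{-a})$.

Returning the best iterate, or any average of iterates, therefore does not help.

Problem (2) has squared losses, a polyhedral regularizer and a unique solution. It satisfies all hypotheses of Theorem 4.4 of Qian et al. (2019), so that theorem is false as stated. Our result does not contradict versions that *assume* a single $\mu$ along all trajectories. It shows that this assumption can fail on a standard problem.

### 3.2 Upper bound

Throughout, $c_0:=10^{-4}$. We have not optimized any numerical constant.

> **Theorem 3.2.** Let Assumption 2.1 hold, suppose $m:=c_0/(\alpha\mathcal L)\ge2$, and put $t_k:=\alpha\mu k/32$. Then
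> $$\mathbb P\big(r_j\ge Re^{-t_j}\text{ for some }j\ge k\big)\le2(1+t_k)^{-2m},$$
> $$\mathbb E\,r_k^2\le R^2\big(e^{-2t_k}+2(1+t_k)^{2-2m}\big).$$

The first bound implies almost sure linear convergence at a deterministic rate. The slow decay in expectation comes from rare runs.

For a serial sampling with all $p_i\le\frac12$, apply Theorem 3.1 to an index maximizing $L_i/p_i$. Then $\pi_A=1$ and $a\le83/(\alpha\mathcal L)$, so the two exponents agree up to a universal factor.

### 3.3 The role of the sampling

> **Theorem 3.3.** Suppose $\Gamma<\infty$. There is $\bar\alpha>0$, depending only on the sampling and on $L_1,\dots,L_n$, such that for all $\alpha\le\bar\alpha$:
>
> (i) every problem satisfying Assumption 2.1 has $\mathbb E\,r_k^2=O(k^{-\Gamma/(10\alpha)})$;
>
> (ii) some problem of the form (2) has $\mathbb E\,r_k^2=\Omega(k^{-60\Gamma/\alpha})$.

**Serial, $\tau$-nice and independent samplings.** These satisfy $\mathbb P(S\cap A=\emptyset)\le\prod_{i\in A}(1-p_i)$. Hence $\Gamma=\min_iL_i^{-1}\log\frac1{1-p_i}$.

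**Partition samplings.** If $S$ equals block $C$ of a partition with probability $p_C$, then $\Gamma=\min_CL(C)^{-1}\log\frac1{1-p_C}$.

For equal $L_i$, a uniformly random $\tau$-subset thus has $\tau$ times the value of $\Gamma$ of a uniformly random block of size $\tau$. The two samplings have the same $p_i$ and the same $\mathcal L$.

## 4. Analysis with Stepsize Schedules

We now allow any deterministic stepsizes in $(0,1/\mathcal L]$. They may depend on all problem constants and on the target accuracy.

### 4.1 Lower bound

> **Theorem 4.1.** Fix the sampling, the constants $L_1,\dots,L_n$, an index $i$ with $p_i<1$, and $\mu\le\min\{L_i/300,\ p_{\min}\mathcal L\}$. The following holds for all sufficiently small $\epsilon$. If Algorithm 1 with stepsizes $\alpha_0,\dots,\alpha_{k-1}\in(0,1/\mathcal L]$ achieves $\mathbb E\,r_k^2\le\epsilon R^2$ on every problem in $\mathbb R^2$ satisfying Assumption 2.1 with $M=\mu$, then
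> $$k\ge\frac{L_i}{1600\,\mu\,I(\{i\})}\,\log\frac1\epsilon\,\log\log\frac1\epsilon .$$

### 4.2 An optimal warm-up

> **Theorem 4.2.** Let Assumption 2.1 hold, and let $N$ be the least power of two with $N\ge\max\{16,2\log(1/\epsilon)\}$. Run Algorithm 1 in phases $j=0,\dots,\log_2N-1$, where phase $j$ has $\lceil288\kappa N/c_0\rceil$ iterations with stepsize $c_02^j/(N\mathcal L)$. Then the final iterate satisfies $\mathbb E\,r_k^2\le\epsilon R^2$.

For a serial sampling with all $p_i\le\frac12$, the prefactor in Theorem 4.1 is at least $\kappa/2300$ when $i$ maximizes $L_i/p_i$. For $\mu$ in the stated range, the optimal complexity as $\epsilon\to0$ is therefore
$$\Theta\big(\kappa\log\tfrac1\epsilon\,\log\log\tfrac1\epsilon\big).$$
Intuitively, an iterate close to $\mathcal X^*$ needs many unlucky events to leave the level set. Larger steps become safe as the error falls.

## 5. Analysis with a Clipped Table

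> **Theorem 5.1.** Let Assumption 2.1 hold. For every proper sampling and every fixed $\alpha\le1/(1024\mathcal L)$, Algorithm 2 satisfies
> $$\mathbb E\,r_k^2\le2R^2(1-\alpha\mu/32)^k.$$

The largest stepsize gives complexity $O(\kappa\log\frac1\epsilon)$, and the algorithm does not use $\mu$.

**Remark 5.2.** If all $\nabla f_i$ are bounded, as for the logistic loss, then the projection never acts once $M$ is large enough. Under the growth condition, unmodified SAGA-AS then converges linearly, with the growth constant of that larger level.

**Remark 5.3.** Our constant $\mathcal L$ is a maximum over minibatches. For serial samplings it agrees with the smoothness parameter of Qian et al. (2019). For other samplings it can exceed their parameters based on expected separable overapproximation, and we do not obtain their speedup on sparse data.

---

# Supplementary Material

## A. Lower Bounds: Proofs of Theorems 3.1 and 4.1

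### A.1 Lemma

Fix $A\neq\emptyset$ and put $\ell:=L(A)\le\mathcal L$. Let the $f_i$ be as in (2), and let
$$\psi(x)=h(x_1)+h(x_2)\quad\text{for }x_1\ge\delta,\ x_2\ge0,$$
with $\psi=+\infty$ elsewhere. Here $\delta\geq0$, $h$ is convex, and $h'\ge0$ is $\beta$-Lipschitz with $\beta\le\ell/300$. All stepsizes are at most $1/\mathcal L$.

Write $s:=x_1-x_2$ and $\zeta:=\max\{h'(x_1),h'(x_2)\}$. For $i\in A$ we have $J_i=\frac12L_iy_i(1,-1)$, where $y_i$ is the value of $s$ when $J_i$ was last computed. The gradient estimate is $g\cdot(1,-1)$, where
$$g=\tfrac12\sum_{i\in A}L_i\big(y_i+1_{i\in S}(s-y_i)/p_i\big).$$
The optimality conditions of the proximal step read
$$x_1^+=\max\{\delta,\ x_1-\alpha g-\alpha h'(x_1^+)\},\qquad x_2^+=\max\{0,\ x_2+\alpha g-\alpha h'(x_2^+)\}.$$
So each coordinate moves by at most $\alpha(|g|+\zeta)$, and
$$x_1^++x_2^+\ge x_1+x_2-2\alpha\sup h'. \tag{3}$$

The *length* of a run of iterations is the sum of its stepsizes. We use three further terms.

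- A state is *charged at level* $X>0$ if $|s|=X$, $|y_i|\le X$ for all $i\in A$, and $\zeta\le\ell X/20$.
- A *refresh* is a run of length at most $1/(12\mathcal L)$ whose sampled sets cover $A$. If $A=\{i\}$, any single iteration that samples $i$ also counts.
- A *freeze* is a run whose sampled sets all miss $A$, and whose length $\tau$ satisfies $\tau\ge64/\ell$ and $\beta\tau\le\frac14$.

> **Lemma A.1.** A refresh followed by a freeze takes a state charged at level $X$ to a state charged at level at least $3X$.

*Proof.* Assume $s=X$; in the other case, exchange the coordinates. We first show that the refresh moves each coordinate by at most $2X$ and leaves all $y_i\in[X/2,3X/2]$.

For a single iteration with $A=\{i\}$, this follows from $|g|\le\frac32\mathcal LX$ and $\alpha\le1/\mathcal L$.

For the other kind of refresh, use induction. As long as both coordinates have moved by at most $X/4$, we have $s\in[X/2,3X/2]$, $|y_i|\le3X/2$ and $|g|+\zeta\le3\mathcal LX$. The bound on the length then keeps the total movement at most $X/4$.

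At the start of the freeze we therefore have $s\le5X$ and $\zeta\le\ell X/20+2\beta X\le\ell X/16$. During the freeze, $g$ is constant and $g\ge\ell X/4$. The coordinate $x_1$ does not increase, and $x_2$ increases by at most $\tau g$. Hence $\zeta\le g/4+\beta\tau g\le g/2$ throughout.

It follows that $x_2$ increases by at least $\tau g/2\ge32g/\ell$. At the end,
$$-s\ge32g/\ell-5X\ge12g/\ell\ge3X.$$
Also $|y_i|\le|s|$ and $\zeta\le g/2\le\ell|s|/24$. ∎

### A.2 Proof of Theorem 3.1

Here $\delta=\beta=0$ and $h'=\ell/300$. The initial state is charged at level $1$ and has all $y_i=1$, so the proof of Lemma A.1 applies to it without a refresh.

Divide the iterations into rounds. A round is a maximal, possibly empty, run that misses $A$, followed by $|A|$ more iterations. It *succeeds* if the first part is a freeze and the second is a refresh. Rounds succeed independently, each with probability
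$$\pi_A\exp\big(-I(A)\lceil64/(\alpha\ell)\rceil\big)=3^{-a}.$$

Let $j=\lceil\log_3(1+\alpha\ell k)\rceil$, and suppose that the first $j$ rounds succeed. A state charged at level $X$ has $x_1+x_2\ge X$. Until the $j$th freeze ends, every iterate follows a state charged at level at least $1$ by a length of at most $65/\ell$. By (3), it has $x_1+x_2\ge1-130/300\geq\frac12$.

Later iterates up to time $k$ have $x_1+x_2\ge3^j-\alpha\ell k\ge1$. The event considered has probability $3^{-aj}\ge(3+3\alpha\ell k)^{-a}$. ∎

### A.3 Proof of Theorem 4.1

**The instances.** Take $A=\{i\}$, $h(0)=0$, $h'(t)=\mu\min\{t,2\}$, $x^0=(1,1)$ and $\delta\in[0,1]$. Then $0\le P^*\le P(x^0)=\mu$. The set $\{P\le2\mu\}$ lies in $[0,2]^2$, where $P$ is $\mu$-strongly convex. So Assumption 2.1 holds with $M=\mu$ and $R^2=2$.

Put $N=\log(1/\epsilon)$, $I=I(\{i\})$, and
$$\tau_j=\sum_{l<j}\alpha_l,\qquad z_j=\prod_{l<j}(1+\alpha_l\mu)^{-1}\ge e^{-\mu\tau_j}.$$
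For $\delta=0$ the iterates are $(z_j,z_j)$, whatever is sampled. The hypothesis therefore forces $\mu\tau_k\ge N/2$. If $\mu\tau_k>N^2$, then $k\ge\kappa N^2$, which suffices because $\mathcal L\ge\ell/I$. So assume $\mu\tau_k\le N^2$.

**Starting an excursion at a chosen iteration.** Let $b$ be a power of two in $[N^{1/4},N^{3/4}]$. Choose $j$ with $\mu\tau_j\le2b$, and set $\delta=z_j\ge e^{-2b}$. Then $x^j=(\delta,\delta)$ and $y_i=0$ with certainty.

From iteration $j$ on, prescribe one freeze followed by $2b$ pairs, each consisting of a one-step refresh and a freeze. Take every freeze as short as possible. Its length is then below $65/\ell\le1/(4\mu)$, and the whole pattern has length at most $(65+132b)/\ell$.

In the first freeze $g=0$, so $x_1$ stays at $\delta$ while $x_2$ shrinks. If this freeze has length $\tau$, it ends with
$$s\ge\frac{\delta\mu\tau}{1+\mu\tau}\ge\frac{20\mu\delta}\ell,\qquad\zeta=\mu\delta.$$
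This state is charged. By Lemma A.1, for large $N$ the pattern ends with
$$x_1+x_2\ge(3/e)^{2b}\mu/\ell\ge4N^2+6.$$
By (3), $x_1+x_2\ge6$ still holds at iteration $k$, so $r_k\ge R$. The pattern must therefore have probability at most $e^{-N}$.

**Counting iterations.** Let $n_b$ be the number of indices $l$ with $\tau_l\in[b/\mu,2b/\mu)$. For large $N$, this interval lies below $\tau_k$. It contains at least $\ell/(400\mu)$ disjoint half-open windows of length $200b/\ell$. One of them contains at most $400\mu n_b/\ell$ of the $\tau_l$.

Start the pattern at the first iteration in that window. It fits inside the window, so
$$p_i^{2b}\exp(-400I\mu n_b/\ell)\le e^{-N}.$$
For large $N$ we have $2b\log(1/p_i)\le N/2$, and hence $n_b\ge\ell N/(800\mu I)$. There are at least $\frac12\log N$ values of $b$, and their intervals are disjoint. Summing over $b$ proves the theorem. ∎

## B. Upper Bounds: Proofs of Theorems 3.2 and 4.2

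### B.1 Lemmas

The following normalization is used in Sections B–D. Fix $\bar x\in\mathcal X^*$. Move the linearization of each $f_i$ at $\bar x$ from $f_i$ into $\psi$, subtract $\nabla f_i(\bar x)$ from $J_i$, and subtract $P^*$ from $\psi$. The iterates do not change.

Now $f_i,\psi\ge0$ and $P^*=0$, so $f_i$, $\nabla f_i$ and $\psi$ vanish on $\mathcal X^*$. Rescale so that $R=1$, and hence $M=\mu/2$. For $x^*\in\mathcal X^*$, convexity and smoothness give
$$\|\nabla f_i(x)\|^2\le2L_if_i(x)\le L_i^2r(x)^2,\qquad\langle\nabla f_i(x),x-x^*\rangle\ge f_i(x)+\frac{\|\nabla f_i(x)\|^2}{2L_i}. \tag{4}$$
Let $\varphi(t):=\min\{t,\sqrt t\}$.

> **Lemma B.1.** $P(x)\ge\frac\mu2\varphi(r(x)^2)$ for all $x$.

*Proof.* We need only treat $M<P(x)<\infty$. Let $x^*$ be the projection of $x$ onto $\mathcal X^*$, and let $t=M/P(x)$. The point $x^*+t(x-x^*)$ has value at most $M$ and distance $t\,r(x)$ from $\mathcal X^*$. Hence $t\,r(x)\le1$, that is, $P(x)\ge\frac\mu2r(x)$. ∎

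Consider one iteration from $(x,J)$ to $(x_+,J_+)$, with $\alpha\mathcal L\le1/64$. In one-step statements, $\mathbb E$ is the expectation over $S$. Let $x^*$ be the projection of $x$ onto $\mathcal X^*$, let $r=r(x)$ and $\Delta=x_+-x$, and define
$$u_i=\frac{\|J_i\|}{L_i},\qquad\omega_i=1+\frac{1_{i\in S}}{p_i},\qquad\sigma=\sum_iL_iu_i^2,\qquad Q=\sum_i\omega_iL_iu_i^2,$$
$$f_S=\sum_{i\in S}\frac{f_i}{p_i},\qquad\eta=\sum_i\Big(\frac{1_{i\in S}}{p_i}-1\Big)J_i.$$
Then $g=\nabla f_S(x)-\eta$, $\mathbb E\eta=0$, and
$$\mathbb E\omega_i=2,\qquad\sum_i\omega_iL_i\le2\mathcal L,\qquad\|\eta\|\le\sum_i\omega_iL_iu_i\le\sqrt{2\mathcal LQ}. \tag{5}$$

We start from a Lyapunov function of the form used by Qian et al., and add a growth term:
$$\Psi=r^2+\frac\alpha2\sum_i\frac{L_iu_i^2}{p_i},\qquad V=\Psi+\frac{\alpha\mu}4\varphi(r^2).$$
Since $\mu\le p_{\min}\mathcal L$ and $\varphi$ is $1$-Lipschitz,
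$$\mu(\Psi-r^2)\le\sigma/4,\qquad\mu\varphi(\Psi)\le\mu\varphi(r^2)+\sigma/4. \tag{6}$$
Initially, (4) gives $r,u_i\le1$ and $\sum_iL_iu_i^2/p_i\le\mathcal L$. So $V^0\le1+\alpha\mathcal L$.

> **Lemma B.2.** Let $Y=2\alpha\langle\eta,x-x^*\rangle+4\alpha^2\|\eta\|^2-\frac\alpha2\sum_{i\in S}L_iu_i^2/p_i$. For every outcome of $S$, we have $\Psi_+\le\Psi+Y$ and
> $$V_+\le\Psi+Y-2\alpha f_S(x)+\alpha\min\{f(x),\tfrac\mu4\varphi(r_+^2)\}.$$
> Moreover, $\mathbb EY\le-\alpha\sigma/4$ and $|Y|\le2\alpha r\|\eta\|+\alpha Q$.

*Proof.* Optimality in the proximal step gives
$$\|x_+-x^*\|^2+2\alpha\psi(x_+)\le\|x-x^*\|^2-\|\Delta\|^2-2\alpha\langle g,x_+-x^*\rangle. \tag{7}$$
Let $H=\sum_{i\in S}\|\nabla f_i(x)\|^2/(L_ip_i)$. By Cauchy–Schwarz, $\|\nabla f_S(x)\|^2\le\mathcal LH$, so
$$-2\alpha\langle g,\Delta\rangle\le\tfrac12\|\Delta\|^2+4\alpha^2\mathcal LH+4\alpha^2\|\eta\|^2.$$
By (4), $2\langle\nabla f_S(x),x-x^*\rangle\ge2f_S(x)+H$. The table term of $\Psi$ changes by $\frac\alpha2H-\frac\alpha2\sum_{i\in S}L_iu_i^2/p_i$. The total coefficient of $\alpha H$ is $-\frac12+4\alpha\mathcal L\le0$. Therefore
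$$\Psi_++\big[2\alpha\psi(x_+)+\tfrac12\|\Delta\|^2\big]\le\Psi+Y-2\alpha f_S(x).$$

The bracket is nonnegative. Since $f(x_+)\le2f(x)+\mathcal L\|\Delta\|^2$, it is also at least $\frac\alpha2P(x_+)-\alpha f(x)$. Together with Lemma B.1, these two lower bounds give the first two claims. The claims about $Y$ follow from (5) and $\mathbb EQ=2\sigma$. ∎

For high moments, the table needs a second term. With $m=c_0/(\alpha\mathcal L)\ge2$, set
$$U=\frac{m\alpha}8\sum_i\frac{L_iu_i^{2m}}{p_i},\qquad W=V^m+U,\qquad\rho=W^{1/(2m)}\ge r.$$
Initially $W^0\le e^{c_0}+c_0/8\le2$.

> **Lemma B.3.** $\mathbb EW_+\le\big(1-\frac{m\alpha\mu}8\min\{1,1/\rho\}\big)W$.

*Proof.* Define $v_i\in[0,r]$ by $f_i(x)=\frac12L_iv_i^2$. Put $w_i^2=u_i^2+v_i^2$, $D=\sum_iL_iw_i^2$ and $s_i=\max\{\sqrt\Psi,u_i\}$, so that $w_i\le\sqrt2s_i$.

By Lemma B.2, $V_+\le\Psi+Z$ with $Z=Y+\alpha(f(x)-2f_S(x))$. Moreover,
$$\mathbb EZ\le-\alpha D/4,\qquad|Z|\le\alpha\sum_i\omega_iL_i(2ru_i+w_i^2)\le\alpha\sum_i\omega_iL_i\cdot4s_iw_i.$$
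Jensen's inequality and (5) give, for $t\ge1$,
$$\mathbb E|Z|^t\le2\alpha(2\alpha\mathcal L)^{t-1}\sum_iL_i(4s_iw_i)^t.$$

Apply Taylor's theorem, treating $|Z|\le\Psi/m$ and $|Z|>\Psi/m$ separately:
$$(\Psi+Z)^m\le\Psi^m+m\Psi^{m-1}Z+\tfrac32\big(m^2\Psi^{m-2}Z^2+m^m|Z|^m\big).$$
Since $m\alpha\mathcal L=c_0$ and $4s_iw_i\le6s_i^2$, the last term has expectation at most
$$192c_0\,m\alpha\sum_iL_iw_i^2s_i^{2m-2}\le\frac{m\alpha}{32}\Big(\Psi^{m-1}D+2\sum_iL_iu_i^{2m}\Big).$$

If $i\in S$, the new value of $u_i$ is at most $v_i\le\sqrt\Psi$. Hence $\mathbb EU_+\le U+\frac{m\alpha}8(\Psi^{m-1}D-\sum_iL_iu_i^{2m})$. Adding the estimates,
$$\mathbb EW_+\le\Psi^m+U-\frac{m\alpha}{16}\Big(\Psi^{m-1}D+\sum_iL_iu_i^{2m}\Big).$$
Now use $V^m-\Psi^m\ge m\Psi^{m-1}(V-\Psi)$ and (6) to get
$$W-\mathbb EW_+\ge\frac{m\alpha\mu}4\Psi^{m-1}\varphi(\Psi)+\frac{p_{\min}}2U.$$
The claim follows because $V^m\le2\Psi^m$, $\sqrt\Psi\le\rho$ and $m\alpha\mu\le p_{\min}$. ∎

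### B.2 Proof of Theorem 3.2

Let $F_t$ be the time-$t$ map of the equation $\dot w=q(w):=2m\min\{w,w^{1-1/(2m)}\}$. In the variable $\rho=w^{1/(2m)}$, this equation reads $\dot\rho=\min\{\rho,1\}$.

The map $F_t$ is increasing. It is also concave, because $F_t'(w)=\exp\int_0^tq'(F_s(w))\,ds$ and $q$ is concave. Put $\gamma=\alpha\mu/16$. Since $q$ is increasing, $F_\gamma(w-\gamma q(w))\le w$.

Lemma B.3 says that $\mathbb EW_+\le W-\gamma q(W)$. By Jensen's inequality, $F_{2t_k}(W^k)$ is a nonnegative supermartingale, and it starts at a value at most $2$.

If $\rho_k\ge e^{-t_k}$, then
$$F_{2t_k}(W^k)\ge(\max\{1,\rho_k\}+t_k)^{2m}.$$
The right side is at least $(1+t_k)^{2m}$, so the maximal inequality gives the first claim. It is also at least $\rho_k^2(1+t_k)^{2m-2}$, which gives the second. ∎

### B.3 Proof of Theorem 4.2

In phase $j$ we have $m=N/2^j$, and we define $W$ and $\rho$ with the parameters of that phase.

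**Changing phase at most doubles $\rho$.** When $\alpha$ doubles and $m\ge4$ halves, $V$ at most doubles. If $\rho>0$, the inequality $u^m\le\rho^{m-2}u^2+\rho^{-m}u^{2m}$ bounds the new $U$ by $(m/4+1)\rho^m$. So the new $W$ is at most $(2^{m/2}+m/4+1)\rho^m\le(2\rho)^m$. The case $\rho=0$ is trivial.

**One phase.** Suppose phase $j$ starts with $\rho\le6e^{-2^j}$, as phase $0$ does. Since $W$ is a supermartingale, $\rho$ exceeds $6$ during the phase with probability at most $e^{-2N}$.

Until that happens, Lemma B.3 contracts $W$ by the factor $1-c_0/(48\kappa)$ per iteration, and hence by $e^{-6N}$ over the phase. By Markov's inequality, the probability that $\rho$ never exceeds $6$ but ends above $3e^{-2^{j+1}}$ is at most
$$e^{-6N}\big(2e^{2^j}\big)^{2m}\le e^{-2N}.$$
Outside these two events, the next phase starts as required.

**Conclusion.** The final $\rho$ is at most $3e^{-N}$, except with probability $2e^{-2N}\log_2N$. Within each phase, $\rho^4=W^{2/m}$ is a supermartingale. So the final value satisfies $\mathbb E\rho^4\le2\cdot16^{\log_2N-1}\le N^4$. By Cauchy–Schwarz and $N\ge16$,
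$$\mathbb E\,r_k^2\le9e^{-2N}+N^2\sqrt{2\log_2N}\,e^{-N}\le e^{-N/2}\le\epsilon.\qquad∎$$

## C. Arbitrary Sampling: Proof of Theorem 3.3

### C.1 Lemmas

In this section $x^*\in\mathcal X^*$ is fixed. Write $J_i=\nabla f_i(z_i)$, where $z_i$ is the iterate at which $J_i$ was computed. Let
$$D_i(a,b)=f_i(a)-f_i(b)-\langle\nabla f_i(b),a-b\rangle,\qquad c_i=1/p_i-1,$$
$$\Phi=\|x-x^*\|^2+2\alpha\sum_ic_iD_i(x^*,z_i).$$

> **Lemma C.1.** If $\alpha\mathcal L\le\frac12$, then for every outcome of $S$,
> $$\Phi_+\le\Phi-\tfrac12\|\Delta\|^2+\alpha\sum_iL_i\|x_+-z_i^+\|^2.$$

*Proof.* We have $g=\sum_i\nabla f_i(z_i^+)+\sum_{i\in S}c_i(\nabla f_i(x)-\nabla f_i(z_i))$. Insert this into (7), and use
$$\langle\nabla f_i(z),x_+-x^*\rangle=f_i(x_+)-D_i(x_+,z)+D_i(x^*,z).$$
Dropping nonpositive terms leaves
$$\Phi_+\le\Phi-\|\Delta\|^2+2\alpha\sum_iD_i(x_+,z_i^+)+2\alpha\sum_{i\in S}c_iD_i(x_+,x).$$
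Now use $D_i(a,b)\le\frac12L_i\|a-b\|^2$. ∎

In a fresh sequence of draws, let $N_i$ be the number of draws before the first one containing $i$. For $w\in\mathbb R^n$, put $\chi(w)=\log\mathbb E\exp(\sum_iw_iN_i)$. Let $\bar w$ be $w$ with the coordinates in $S$ set to zero.

> **Lemma C.2.** On the box $\prod_i[0,\frac56\Gamma L_i]$, the function $\chi$ is nonnegative and Lipschitz, and
> $$e^{\chi(w)}=\mathbb E\exp\Big(\sum_i\bar w_i+\chi(\bar w)\Big).$$

*Proof.* Nonnegativity is clear, and the identity follows by conditioning on the first draw. Since $\chi$ is convex, it remains to show that it is finite whenever $w_i<\Gamma L_i$ for all $i$.

In that case $w(A):=\sum_{i\in A}w_i<I(A)$ for every $A\ne\emptyset$. Let $E_A=\mathbb E\exp(\sum_{i\in A}w_iN_i)$. Conditioning on the first draw that meets $A$ gives
$$E_A=\frac{\mathbb E\big[e^{w(A\setminus S)}E_{A\setminus S}\,1_{S\cap A\ne\emptyset}\big]}{1-e^{w(A)-I(A)}}.$$
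This is finite by induction on $|A|$. ∎

### C.2 Proof of Theorem 3.3

Part (ii) is Theorem 3.1 for a set $A$ attaining $\Gamma$, because $64/\log3<60$. We prove (i). The constants $C_1,C_2$ below depend only on the sampling and the $L_i$.

**One level.** Suppose that $\Phi\le B$ at all times so far. Then $\|g\|\le3\mathcal L\sqrt B$, so $\|x_+-x^*\|\le(1+3\alpha\mathcal L)\sqrt B$. For small $\alpha$ this gives $\|x_+-z_i^+\|^2\le5B$, and then $\Phi_+\le2B$ by Lemma C.1.

Let $w_i=\Gamma L_i\|x-z_i\|^2/(6B)$. Both $w$ and its next value $w^+$ lie in the box of Lemma C.2. The numbers $\|x_+-z_i^+\|$ and $1_{i\notin S}\|x-z_i\|$ differ by at most $\|\Delta\|$. The Lipschitz property and Young's inequality therefore give
$$\tfrac67\sum_iw_i^++\chi(w^+)\le\sum_i\bar w_i+\chi(\bar w)+C_1\|\Delta\|^2/B.$$
If $\alpha\le\Gamma/(14C_1)$, Lemmas C.1 and C.2 now show that
$$\exp\Big(\frac{\Gamma\Phi}{7\alpha B}+\chi(w)\Big),$$
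stopped when $\Phi$ first exceeds $B$, is a supermartingale. From a time at which $\Phi\le B/2$, the probability of ever exceeding $B$ is thus at most $C_2e^{-\Gamma/(14\alpha)}$.

**All levels.** Apply this with $B_j=4^j\max\{1,\Phi^0\}$ for $j\ge1$. When $\Phi$ first exceeds $B_j$, it is at most $B_{j+1}/2$. Hence
$$\mathbb P\big(\sup_k\Phi^k>B_j\big)\le\big(C_2e^{-\Gamma/(14\alpha)}\big)^j.$$
Put $a=\Gamma/(10\alpha)$. Since $14\log2<10$, the variable $r_{\max}=\sup_kr_k$ has a finite moment of order $a+3$ when $\alpha$ is small.

**The rate.** Let $\lambda\ge1$. While $r\le\lambda$, Lemma B.2 and (6) give
$$\mathbb EV_+\le V-\frac\alpha4\big(\mu\varphi(r^2)+\sigma\big)\le\Big(1-\frac{\alpha\mu}{8\lambda}\Big)V.$$
Therefore
$$\mathbb E\,r_k^2\le V^0e^{-\alpha\mu k/(8\lambda)}+\mathbb E\big[r_{\max}^2\,1_{r_{\max}>\lambda}\big].$$
The last term is $O(\lambda^{-a-1})$. Taking $\lambda=k/\log^2k$ gives $\mathbb E\,r_k^2=O(k^{-a})$. ∎

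## D. Clipped Table: Proof of Theorem 5.1

We use the notation of Section B, and put $y=\sqrt\Psi$.

**Bounded upward steps.** By (4), $\sum_i\|J_i^0\|^2/L_i\le2M$, so $0\in\mathcal B$. The projection therefore does not increase $\Psi$ or $V$, and Lemma B.2 remains valid.

On $\mathcal B$ we have $\sigma\le8M=4\mu$. Hence $Q\le2\sigma/p_{\min}\le8\mathcal L$ and $\|\eta\|\le4\mathcal L$. From $\Psi_+\le\Psi+Y\le(y+2\alpha\|\eta\|)^2$ we obtain
$$V_+\le(y+1)^2. \tag{8}$$

**Mean and variance.** Let $b=\min\{f(x),\mu(1+y)\}$, and choose $\vartheta\in[0,1]$ with $\vartheta f(x)=b$. By Lemma B.2, (8) and $f_S\ge0$,
$$V_+\le\Psi+Z,\qquad Z:=Y+\alpha\vartheta(f(x)-2f_S(x)),\qquad\mathbb EZ\le-\alpha(\sigma/4+b).$$
We have $|Y|\le\alpha(1+r)\sqrt{8\mathcal LQ}$. Since $f_S\le f/p_{\min}$, we also have
$$\mathbb E\big[\vartheta^2(f(x)-2f_S(x))^2\big]\le4b^2/p_{\min}\le4b\mathcal L(1+y).$$
Moreover, $\sigma\le4\mu$ implies $\sigma r\le\sigma+4\mu\varphi(r^2)$. Combining these bounds with $\alpha\mathcal L\le1/1024$,
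$$\frac{\mathbb EZ^2}{1+y}\le\alpha^2\mathcal L\big(32\sigma(1+r)+8b\big)\le\alpha\Big(\frac\sigma{16}+\frac{\mu\varphi(r^2)}8+b\Big). \tag{9}$$

**An exponential Lyapunov function.** Let $G(t)=\cosh\sqrt t-1$. Its Taylor coefficients are nonnegative, and
$$\frac d{dy}\log G'(y^2)=\coth y-\frac1y\le1.$$
Hence $G''(t)\le eG'(\Psi)/(2(1+y))$ for $0\le t\le(y+1)^2$. Expand $G$ around $\Psi$ and evaluate at $\min\{\Psi+Z,(y+1)^2\}$, which is at least $V_+$. This gives
$$G(V_+)\le G(\Psi)+G'(\Psi)\Big(Z+\frac{Z^2}{1+y}\Big).$$
By convexity, $G(V)\ge G(\Psi)+G'(\Psi)\frac{\alpha\mu}4\varphi(r^2)$. Using (9) and then (6),
$$G(V)-\mathbb EG(V_+)\ge\frac\alpha8G'(\Psi)\big(\mu\varphi(r^2)+\sigma\big)\ge\frac{\alpha\mu}8G'(\Psi)\varphi(\Psi).$$

Next, $G'(\Psi)\varphi(\Psi)=\frac12\min\{y,1\}\sinh y\ge\frac12G(\Psi)$. Also $G(V)\le2G(\Psi)$, because $\sqrt V\le y+\frac{\alpha\mu}8\min\{y,1\}$ and $\frac d{dy}\log G(y^2)=\coth(y/2)\le1+2/y$. Thus
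$$\mathbb EG(V_+)\le(1-\alpha\mu/32)\,G(V).$$
The theorem follows from $r^2\le2G(V)$ and $G(V^0)\le1$. ∎
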